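# The network maintenance problem on a path with capacitated repair

Claude

*Autonomous unpublished manuscript*

**Abstract:** We maximise the total flow through a path of $m$ arcs over $T$ periods. Flow wears the arcs, repair closes the path, and each arc has its own limit on the repair possible in one period. The data are integral and constant in time, and all arcs may be repaired during the same closure. For one arc with unlimited repair, Charkhgard, Kalinowski and Waterer computed the optimal value by integer programming and asked for a combinatorial algorithm. We give a closed formula for their problem and extend their result to capacitated repair and to paths.

For one arc with flow capacity $u$, any repair capacity and any initial condition, the optimal value can be computed with $O(\log u)$ arithmetic operations. For a path whose arcs are initially new, $O(m^2(m+\log u))$ operations suffice. If arcs with a smaller repair capacity are initially at least as worn as those with a larger one, the value can be computed in time $m^{O(m)}L^{O(1)}$, where $L$ is the binary length of the input, including $T$. The main tool is a reduction which runs the Euclidean algorithm on all arcs simultaneously.

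**Keywords:** *Network maintenance, capacitated repair, scheduling, Euclidean algorithm, polynomial time*

## 1 INTRODUCTION

The network maintenance problem of Charkhgard et al. (2017) concerns assets which wear when they are used and are unavailable while they are repaired. Charkhgard et al. (2019) solve it under two restrictions: there is only one arc, and one period of repair can restore it completely. For an arc with inventory bound $C$, they compute the optimal value with $O(\log^2(CT))$ operations from an integer program in five variables. In this paper we relax both restrictions.

Consider a path with arcs $i\in[m]$ which can carry at most $u$ units of flow per period. The condition of arc $i$ is measured by an inventory, which starts at $\sigma_i\in[0,C_i]$ and cannot exceed $C_i$. Every unit of flow uses one unit of inventory on every arc. In a repair period the path carries no flow, and the inventory of each arc $i$ can be raised by at most $\rho_i$. Thus every arc has its own maintenance resource. All data are integers, and $u,\rho_i,C_i>0$.

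Let $y_t$ indicate a repair period, and let $\theta_t$, $x_{it}$ and $s_{it}$ be the flow, the repair and the closing inventory in period $t$. With $s_{i0}=\sigma_i$, the problem is

$$
\begin{aligned}
\text{Maximise }\ &\textstyle\sum_{t\in[T]}\theta_t &&&(1)\\
\text{subject to: }\ &0\le\theta_t\le u(1-y_t)&&t\in[T],&(2)\\
&s_{it}=s_{i,t-1}-\theta_t+x_{it}&&i\in[m],\ t\in[T],&(3)\\
&0\le x_{it}\le\rho_iy_t&&i\in[m],\ t\in[T],&(4)\\
&0\le s_{it}\le C_i&&i\in[m],\ t\in[T],&(5)\\
&y_t\in\{0,1\}&&t\in[T].&(6)
\end{aligned}
$$

Constraint (4) is the repair capacity, and Charkhgard et al. (2019) treat the case $m=1$, $\rho_1=C_1$. We denote the optimal value by $f$. We may assume $u\le\min_iC_i$, since no period can carry more. The initial wear is *ordered* if the arcs can be numbered so that

$$\rho_1\ge\dots\ge\rho_m\qquad\text{and}\qquad C_1-\sigma_1\le\dots\le C_m-\sigma_m.\tag{7}$$

This holds for a single arc, for equal repair capacities, and for a *new* path, where $\sigma_i=C_i$ for all $i$. It also holds in every state reached from a new path if each repair is as large as possible.

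Our main result, Theorem 2, computes $f$ in time polynomial in the binary input length for every fixed $m$ under (7). For a single arc, and for a new path with any number of arcs, it gives polynomial combinatorial algorithms whose operation counts do not depend on $T$.

Boland et al. (2014) and Abed et al. (2019) schedule a prescribed set of maintenance jobs in a network, whereas here the flow creates the need for maintenance. Charkhgard et al. (2017) solve a path served by one moving resource under simplifying assumptions. Charkhgard et al. (2019) refer to the thesis of Charkhgard for further special cases. We have not had access to that thesis.

For $m=1$, Formulation (1)–(6) is a warehouse problem in which buying and selling exclude each other. Wolsey and Yaman (2018) study such problems without bounds on the traded quantities. Bansal and Günlük (2023) give polynomial algorithms with constant bounds. They allow prices to vary, so their running times are polynomial in $T$ rather than $\log T$, and they have a single inventory.

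Evenly spread binary sequences are optimal for several long-run queueing objectives (Hajek, 1985; Altman et al., 2000). Those results rest on multimodularity. We use a direct exchange argument, which handles a finite horizon and several inventories, together with the standard substitutions for Sturmian words (Lothaire, 2002, Chapter 2). From Charkhgard et al. (2019) we take the rules of sending and repairing as much as possible and of using a full flow period first, as well as the use of integer programming in fixed dimension.

Section 2 expresses the flow of a schedule through a packing problem and proves the reduction. Section 3 turns the reduction into a search in a small tree and derives the algorithms. Section 4 discusses what remains open.

## 2 REDUCTION OF SCHEDULES

A schedule is a word $w$ in the letters $R$ (repair) and $F$ (flow). Its *counts* $v=(a,b)$ are its numbers of letters $R$ and $F$. The reduction produces instances in which the arcs wear at different rates, so we work with a larger class. We write $z^+=\max\{z,0\}$.

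**Definition 1.** A *system* consists of a finite ordered set $I$ of *types*, possibly empty, an integer $g\ge0$, and integers
$$u_i>0,\qquad \rho_i>0,\qquad C_i\ge0,\qquad d_i\le C_i+g\qquad(i\in I),$$
where $u_i$ is nondecreasing and $\rho_i$ is nonincreasing in $i$. The system is *reduced* if $u_i\le C_i$ for all $i$, and *ordered* if $d_i^+$ is nondecreasing.

Put $\delta_i(v)=u_ib-\rho_ia$, and place a start letter $S$ in front of $w$. For type $i$, the letters $S$, $F$ and $R$ have *weights* $d_i-g$, $u_i$ and $-\rho_i$.

**Definition 2.** A *window* is a nonempty interval of $Sw$ together with a type $i$. Its value is its total weight minus $C_i$. A *packing* is a set of disjoint windows, and its value is $g$ plus the sum of their values. The *loss* $\lambda(w)$ is the largest value of a packing.

An instance of (1)–(6), numbered by nonincreasing $\rho_i$, defines the reduced *initial system* with $u_i=u$, $d_i=C_i-\sigma_i$ and $g=0$. Under (7) it is ordered.

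**Lemma 1.** *In the initial system, the maximum flow under the schedule $w$ is $ub-\lambda(w)$.*

*Proof.* Consider a window of type $i$ containing $k$ repairs. By (3)–(5), its flow is at most $C_i+\rho_ik$, and at most $\sigma_i+\rho_ik$ if it contains $S$. Every uncovered $F$ carries at most $u$. Hence the total flow is at most $ub-\lambda(w)$.

Conversely, send and repair as much as possible in every period. Let $t$ be the last flow period with $\theta_t<u$, if there is one. Then $s_{it}=0$ for some $i$. Take the window of type $i$ which ends at $t$ and starts just after the last earlier repair period with $x_{it'}<\rho_i$, or at $S$ if there is none. Such a repair leaves arc $i$ full, so the window attains the bound above. Repeating this to the left of the window gives a packing for which all the bounds are tight. $\square$

Take an optimal packing with as few windows as possible. All its windows have positive value, so none consists of $S$ alone. Deleting letters of nonpositive weight from their ends, we can ensure that every window ends with $F$, and begins with $F$ or with an $S$ of positive weight. We call such a packing *lean*.

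**Definition 3.** A word is *compatible* with a system if the system is ordered, or if the word begins with $R$ and $(d_i-\rho_i)^+$ is nondecreasing.

Note that $(d_i-\rho_i)^+$ is also nondecreasing in every ordered system.

**Lemma 2.** *Let $w$ be compatible with a reduced system. In a lean packing, a window whose type satisfies $u_i>\rho_i$ is neither immediately preceded by $FR$ nor immediately followed by $RF$.*

*Proof.* Suppose otherwise. The $R$ in question is uncovered. If the $F$ is uncovered too, absorbing both letters increases the value. So there are windows $J$ and $J'$, in this order and of types $i$ and $j$, separated by a single $R$. The type $k=\max\{i,j\}$ satisfies $u_k>\rho_k$.

Let $l=\min\{i,j\}$, and replace both windows by $JRJ'$ with type $k$. The window of type $l$ contains an $F$. Unless the weight of $S$ drops, the gain is therefore at least
$$(u_k-u_l)+C_l-\rho_k\ge u_k-\rho_k>0.$$
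Hence $S\in J$, $i<j$ and $d_j<d_i$. As $d_i>g\ge0$, the system is not ordered, so $w$ begins with $R$. Remove the initial $SR$ from the merged window. Compared with $J$ and $J'$, the gain is now at least $(C_i-d_i+g)+(\rho_i-\rho_j)\ge0$, and there is one window fewer. This is a contradiction. $\square$

**Lemma 3.** *Let $w$ be compatible with a reduced system. There is a word with the same counts, the same first letter and no greater loss, in which either $FF$ does not occur or every $R$ is immediately followed by $F$.*

*Proof.* Appending $R$ does not change the loss. If $wR$ contains both $FF$ and $RR$, then a closest pair of occurrences allows one of the replacements
$$F(FR)^nR\ \to\ (FR)^{n+1},\qquad R(RF)^nF\ \to\ (RF)^{n+1}\qquad(n\ge1).$$
Each keeps the counts and the first and last letters, and removes one occurrence of $FF$. It suffices to show that neither increases the loss. Take a lean packing for the new word.

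In the first replacement, the old and new words have equal prefix counts immediately after each $F$ of the new block. So the only windows whose counts can differ are those beginning at an $F$ of the block other than the first. By Lemma 2 such a window has $u_i\le\rho_i$. It cannot lie inside the block, since its value would be at most $u_i-C_i\le0$. Its part in the block is thus a power of $FR$, which has nonpositive weight and can be removed. The resulting packing has the same value in both words.

In the second replacement, the prefix counts agree immediately before each $F$ of the new block. A window ending at an $F$ of the block other than the last has $u_i\le\rho_i$ and cannot lie inside the block. Its part in the block is a power of $RF$, and we remove it in the same way. $\square$

The next operation, called *normalisation*, makes a system reduced.

**Lemma 4.** *Suppose $\tau=\max_i(u_i-C_i)>0$. Subtract $\tau$ from every $u_i$, and delete the types for which the result is not positive. The loss $\lambda'$ in the new system satisfies $\lambda(w)=\tau b+\lambda'(w)$.*

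*Proof.* Keep all types at first. The subtraction lowers the value of a packing by $\tau$ for each covered $F$, so $\lambda(w)\le\tau b+\lambda'(w)$. Every uncovered $F$ can be made a window of a type attaining $\tau$, whose new value is zero. This gives equality. Windows of the deleted types have nonpositive new value and can be omitted. $\square$

We now shorten the words given by Lemma 3. Let $\alpha$ be the substitution $R\mapsto RF$, $F\mapsto F$, and let $\beta$ be the substitution $R\mapsto R$, $F\mapsto RF$.

**Definition 4.** A *step* has a *kind* $A$ or $B$ and a *bit* $\varepsilon\in\{0,1\}$. Applied to a reduced system, with $h_i=\min\{u_i,\rho_i\}$, it produces the system with

$$C_i'=C_i-h_i,\qquad d_i'=d_i-(1-\varepsilon)h_i,\qquad g'=\max\Big\{g,\ \max_{i\in I}\,(d_i-C_i+\varepsilon h_i)\Big\}\tag{8}$$

and the following remaining data. The last two columns relate old and new words and counts.

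| Kind | $I'$ | $(u_i',\rho_i')$ | Words | $v'$ |
|---|---|---|---|---|
| $A$ | $\{i:u_i<\rho_i\}$ | $(u_i,\ \rho_i-u_i)$ | $w=F^\varepsilon\alpha(w')$ | $(a,\ b-a-\varepsilon)$ |
| $B$ | $\{i:u_i>\rho_i\}$ | $(u_i-\rho_i,\ \rho_i)$ | $R^\varepsilon w=\beta(w')$ | $(a-b+\varepsilon,\ b)$ |

For a type $i$ deleted by a step of kind $A$, put
$$\gamma_i=\delta_i(v)-C_i+\max\{d_i,\ g'+(1-\varepsilon)\rho_i\}.$$

**Proposition 1.** *If $w$ and $w'$ are related by a step, then*

$$\lambda(w)\le\begin{cases}\max\big\{\lambda'(w'),\ \max_{i\in I\setminus I'}\gamma_i\big\}&\text{for kind }A,\\ \lambda'(w')&\text{for kind }B.\end{cases}\tag{9}$$

*Equality holds in each of the following cases:*

1. *$\varepsilon=0$ and $w$ does not begin with $F$;*
2. *$\varepsilon=1$, $w$ begins with $F$ and the system is ordered;*
3. *$\varepsilon=1$ and $g'=g$.*

*Proof.* Let $\hat\lambda$ be the loss when $g$ is raised to $g'$ and nothing else is changed. Packings which cover $S$ keep their value and the others gain $g'-g$, so $\lambda\le\hat\lambda$. In Cases 1 and 3 we have $g'=g$.

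In Case 2, suppose $g'=d_j-C_j+h_j>g$, so that $d_j\ge g'>0$. Consider a lean packing for $\hat\lambda$ which does not cover $S$. If it does not cover the first $F$, add the window $SF$ of type $j$. Otherwise some window $J$ of type $i$ begins at that $F$, and we replace it by $SJ$ of type $\max\{i,j\}$. If $i\ge j$, the gain is $d_i-g'\ge0$. If $i<j$, the gain is at least
$$(d_j-g'+u_j-C_j)+(C_i-u_i)\ge0.$$
So some optimal packing covers $S$. Hence $\lambda(w)=\hat\lambda(w)$ in all three cases, and we work with $\hat\lambda$ from now on.

*Kind $B$.* A window of a deleted type has value at most $u_i-C_i\le0$ if it avoids $S$, and at most $d_i-g'+\varepsilon u_i-C_i\le0$ otherwise. These types can be ignored. The letters $F$ of $w$ and $w'$ correspond in order. By (8), a window from $S$ or an $F$ to an $F$ has the same value as the window with the corresponding ends in the new system. Thus $\hat\lambda(w)=\lambda'(w')$.

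*Kind $A$, upper bound.* Call the images under $\alpha$ of the letters of $w'$ *blocks*. Each window of a lean packing consists of a *head*, which is $F$ or $SF^\varepsilon$, followed by a *tail* made of blocks. Charge the term $-C_j$ of a window of type $j$ to its head. A head $F$ then has value $u_j-C_j\le0$, and a head $SF^\varepsilon$ has value
$$d_j-g'+\varepsilon u_j-C_j\le\varepsilon(u_j-h_j).$$

If only types in $I'$ occur, the heads have nonpositive value and so the tails are nonempty. Their preimages, together with $S$ where it is covered, form a packing of the same value for $w'$.

Otherwise the largest type $i$ that occurs has $u_i\ge\rho_i$. Bound all tails by their weights for type $i$. For this type every block weighs at least $u_i-\rho_i\ge0$, and all blocks together weigh $\delta_i(v)-\varepsilon u_i$. Fix a window $J$ of type $i$.

- If $J$ contains $S$, the packing has value at most $\delta_i(v)-C_i+d_i$.
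- If $\varepsilon=1$ and $J$ begins at the first letter of $w$, then $S$ is uncovered and the value is at most $\delta_i(v)-C_i+g'$.
- Otherwise the head of $J$ lies in a block which belongs to no tail. A head containing $S$ contributes at most $\varepsilon(u_i-\rho_i)$, so the value is at most
$$g'+\varepsilon(u_i-\rho_i)+(u_i-C_i)+\delta_i(v)-\varepsilon u_i-(u_i-\rho_i)=\delta_i(v)-C_i+g'+(1-\varepsilon)\rho_i.$$

Each bound is at most $\gamma_i$.

*Kind $A$, lower bound in Cases 1–3.* For the empty word both sides of (9) equal $g$. Otherwise $\gamma_i$ is attained by a single window: $Sw$, or $w$ when $\varepsilon=1$, or $w$ without its first $R$ when $\varepsilon=0$.

Next take a lean packing for $w'$. No two of its windows are adjacent. Indeed, adjacent windows could be merged with the larger type, dropping $S$ if it lies in the window of strictly smaller type. This loses nothing, because $C_j'\ge0$ and $d_j'-g'\le C_j'$ for all $j$.

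Map a window $SK$ to $SF^\varepsilon\alpha(K)$. Map any other window $K$ to $\alpha(K)$ together with the preceding $F$. This letter exists, since for $\varepsilon=0$ the word $w'$ begins with $R$ and no window begins there. The images are disjoint and have the same values. $\square$

## 3 PROBLEM REFORMULATION

Assume (7), and let $\Lambda(a,b)$ be the least loss of a word with counts $(a,b)$ in the initial system. By Lemma 1,
$$f=\max_{0\le a\le T}\ \{u(T-a)-\Lambda(a,T-a)\}.$$
We express $\Lambda$ as a minimum over paths in a rooted tree $H$. Throughout, $\log u$ means $\max\{1,\log_2u\}$.

The effect of steps and normalisations on the data $(I,u_i,\rho_i,C_i)$ does not depend on the bits, on $d_i$ or on $g$. These data label the nodes of $H$, and the root carries those of the initial system. A step is *quiet* if it deletes no type and produces a reduced system. The edges are defined as follows.

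- A node with $I=\emptyset$ is a leaf.
- If one kind of step is quiet, the node has one outgoing edge, called a *run*. It consists of as many consecutive quiet steps of that kind as possible.
- Otherwise the node has one outgoing edge for each kind. It consists of one step, followed by normalisation if necessary.

**Lemma 5.** *A path from the root of $H$ has $O(m+\log u)$ edges, of which at most $2m+1$ are not runs. The tree has $O(m(m+\log u))$ nodes, and each can be computed from its parent with $O(m)$ arithmetic operations.*

*Proof.* Steps of kind $B$ preserve $C_i-u_i$, so normalisation is needed only after kind $A$. A type attaining $\tau$ is either deleted or left with $u_i=C_i$. In the latter case the next step of kind $A$ deletes it, or sets $C_i=0$ and the ensuing normalisation deletes it. So a path has at most $m+1$ normalisations. It also has at most $m$ steps which delete a type.

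Consecutive runs have different kinds. If a run of kind $B$ is followed by one of kind $A$, its last step gives $u_i'=u_i-\rho_i<\rho_i$, so $u_i'<u_i/2$. As $u_i$ never increases, this happens at most $\log u$ times. The first claim follows.

The nodes containing a given type form a path from the root, which gives the number of nodes. The length of a run is the largest $N$ such that, for all $i$, we have $Nu_i<\rho_i$ and $(N+1)u_i\le C_i$ for kind $A$, or $N\rho_i<u_i$ for kind $B$. $\square$

For a system and any $v\in\mathbb Z^2$, define
$$E=\max\Big\{g,\ \max_{i\in I}\big(\delta_i(v)-C_i+\max\{d_i,g\}\big)\Big\}.$$
Note that $E=g$ if $I=\emptyset$, or if $a\ge0\ge b$. A quiet step satisfies
$$\delta_i'(v')-C_i'=\delta_i(v)-C_i+(1-\varepsilon)h_i.\tag{10}$$
Together with (8), this gives the following two observations.

**Observation 1.** *A quiet step preserves $\delta_i(v)-C_i+d_i$ and does not decrease $E$.*

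**Observation 2.** *Let $v\ge0$ and consider a quiet step. The step of the other kind with the same bit deletes all types. It gives nonnegative counts exactly when the count changed by the quiet step becomes nonpositive. In that case its right-hand side in (9) equals the value of $E$ after the quiet step.*

**Definition 5.** A *derivation* is a path from the root of $H$ with a bit for each step. Starting from counts $(a,b)$, it is *admissible* if the counts remain nonnegative up to the start of the last edge, and either

- it ends at a leaf with nonnegative counts, or
- its last edge is a run, and the final counts $(a^*,b^*)$ satisfy $a^*<0$ or $b^*\le0$.

Let $\Gamma$ be the running sum of the terms $\tau b$ from the normalisations performed so far. The *cost* of the derivation is the maximum of the final value of $\Gamma+E$ and of all values $\Gamma+\gamma_i$ arising at its steps of kind $A$.

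**Proposition 2.** *Under (7), $\Lambda(a,b)$ is the least cost of a derivation which is admissible for $(a,b)$.*

*Proof.* Take an admissible derivation. If it ends at a leaf, choose any word with the final counts. Its loss is $g$. Undoing the steps gives a word with counts $(a,b)$ whose loss is at most the cost, by Lemma 4 and (9). A step $(B,1)$ can always be undone, because nonnegative counts before it force $w'$ to be nonempty.

Suppose the derivation ends with a run. If the counts stay nonnegative, the final word has no $F$, its loss is $g\le E$, and we proceed as before. Otherwise, replace the first step producing a negative count by the step of the other kind, and stop there. By Observations 1 and 2 the cost does not increase, and again we can undo the steps.

Conversely, start with an optimal word and repeat the following. Apply Lemma 3. Choose $\varepsilon=1$ exactly when the word begins with $F$, and kind $A$ exactly when it contains $FF$. Perform this step, and normalise if necessary. Compatibility is preserved:

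- if $\varepsilon=1$, the system is ordered and $d_i$ is unchanged;
- the step $(B,0)$ gives $d_i'=d_i-\rho_i$, and hence an ordered system;
- after $(A,0)$ the word still begins with $R$, and $d_i'-\rho_i'=d_i-\rho_i$.

Thus equality holds in (9) at every step. If the process follows $H$ to a leaf, we are done. Otherwise, at some step of a run, it selects the other kind. We then perform the quiet step with the same bit instead. By Observation 2, the resulting value of $E$ is the loss of the current word $w$. It remains to complete the run admissibly without changing $E$.

In a run of kind $A$ we now have $a\ge0\ge b$. Completing it with bits $0$ preserves this property and $g$, and hence $E$.

In a run of kind $B$, the word $w$ contains $FF$ and each of its letters $R$ is followed by $F$. So we now have $a<0<b$. The system is ordered, by the first two items above. Complete the run with bits $1$. This preserves $a<0<b$, and it preserves $d_i$ and $\delta_i(v)-C_i$ by (10). Only $g$ may change, to the final value of $d_j-C_j$ for some $j$.

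The final value of $\delta_i(v)$ is positive. It equals the type $i$ weight of $w$ minus $n\rho_i$, where $n$ is the number of bits $1$ used since $w$ was the current word. It is therefore nondecreasing in $i$. Consequently the terms of $E$ involving $g=d_j-C_j$ are bounded by unchanged terms:
$$g\le\delta_j(v)-C_j+d_j,\qquad 
\delta_i(v)-C_i+g\le\begin{cases}\delta_i(v)-C_i+d_i&\text{if }i\ge j,\\ \delta_j(v)-C_j+d_j&\text{if }i<j.\end{cases}$$
So $E$ is unchanged. $\square$

A derivation can have exponentially many bits. We next replace the bits of $K$ consecutive quiet steps, of either kind, by two integer variables. Put $\mathbf r_0=(1,0)$ and $\mathbf f_0=(0,1)$. For the $j$th step define
$$(\mathbf r_j,\mathbf f_j,\mathbf e_j)=\begin{cases}(\mathbf r_{j-1}+\mathbf f_{j-1},\ \mathbf f_{j-1},\ \mathbf f_{j-1})&\text{for kind }A,\\(\mathbf r_{j-1},\ \mathbf f_{j-1}+\mathbf r_{j-1},\ -\mathbf r_{j-1})&\text{for kind }B.\end{cases}$$
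Let $\mathbf z=\sum_j\varepsilon_j\mathbf e_j$, and let $\delta_i$ refer to the system before these steps. By induction, $(\mathbf r_j,\mathbf f_j)$ is a basis of $\mathbb Z^2$, and the value of $h_i$ in step $j$ is $\delta_i(\mathbf e_j)$. It follows that:

- the final counts $(a^*,b^*)$ are determined by $v=a^*\mathbf r_K+b^*\mathbf f_K+\mathbf z$;
- $d_i-C_i$ never decreases, and grows by $\delta_i(\mathbf z)$ in total;
- the final $g$ is the maximum of the initial $g$ and the final values $d_i-C_i$.

So the bits matter only through $\mathbf z$. Let $\ell$ be the sum of the two coordinates, and let $\omega$ be the linear form with $\omega(\mathbf f_K)=1$ and $\omega(\mathbf r_K)=-1$. The next lemma is a lattice form of Ostrowski numeration (compare Frid, 2018).

**Lemma 6.** *The possible vectors $\mathbf z$ are exactly the integer solutions of*
$$1-\ell(\mathbf f_K)\le\ell(\mathbf z)\le\ell(\mathbf r_K)-1,\qquad0\le\omega(\mathbf z)\le\textstyle\sum_j\omega(\mathbf e_j).\tag{11}$$

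*Proof.* The vectors $\mathbf e_j$ of kind $A$ are nonnegative and sum to $\mathbf r_K-\mathbf r_0$. Those of kind $B$ are nonpositive and sum to $\mathbf f_0-\mathbf f_K$. This gives the bounds on $\ell(\mathbf z)$.

Backward induction gives $\omega(\mathbf f_j)\ge1$, $-\omega(\mathbf r_j)\ge1$ and $\omega(\mathbf f_j)-\omega(\mathbf r_j)=2+\sum_{t>j}\omega(\mathbf e_t)$. As $\mathbf e_j$ is $\mathbf f_j$ or $-\mathbf r_j$, we obtain
$$1\le\omega(\mathbf e_j)\le1+\textstyle\sum_{t>j}\omega(\mathbf e_t).$$
Hence $\omega(\mathbf z)$ takes precisely the integer values allowed by (11). Two integer vectors with the same value of $\omega$ differ by an integer multiple of $\mathbf r_K+\mathbf f_K$, so at most one of them satisfies the bounds on $\ell$. $\square$

We use the following result of Kannan (1987), which refines that of Lenstra (1983).

**Theorem 1.** *An integer linear program with $n$ variables and binary length $L$ can be solved in time $n^{O(n)}L^{O(1)}$.*

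**Theorem 2.** *Let $L$ be the binary length of an instance of (1)–(6). Its optimal value can be computed*

- *(a) in time $m^{O(m)}L^{O(1)}$ if the initial wear is ordered;*
- *(b) with $O(m^2(m+\log u))$ arithmetic operations if the path is new;*
- *(c) with $O(\log u)$ arithmetic operations if $m=1$, for any repair capacity and any initial inventory.*

*Arithmetic operations include comparisons and division with remainder.*

*Proof.* A run of $N$ steps acts on the counts by a matrix with entries at most $N$ in absolute value. By Lemma 5, all numbers below therefore have polynomial length.

(a) Fix a path from the root of $H$ and divide it into *phases*. The last edge is a phase, as is every edge which is not a run. The remaining edges are grouped into maximal sequences of consecutive runs. By Lemma 5 there are $O(m)$ phases.

Introduce an integer variable $a\in[0,T]$, and take the initial counts $(a,T-a)$. Add a vector $\mathbf z$ satisfying (11) for each phase of quiet steps, and a binary variable for each other phase. At the ends of the phases, the counts, the numbers $d_i$ and the sum $\Gamma$ are affine in these variables, while $g$ is a maximum of $O(m^2)$ affine functions. The cost is thus a maximum of polynomially many affine functions, and one further integer variable represents it.

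It suffices to require nonnegative counts at the ends of a phase. Indeed, undoing a step from nonnegative counts gives nonnegative counts or $(-1,0)$, and undoing further steps never leaves the set $\{a<0,\ b\le0\}$. Admissibility is therefore described by linear constraints, with two alternatives if the last edge is a run.

So maximising $u(T-a)$ minus the cost takes at most two integer programs with $O(m)$ variables. By Proposition 2, $f$ is the best value over all paths. Lemma 5 and Theorem 1 give the running time.

(b) Suppose a reduced system satisfies $d_i+u_i\le C_i+g$ for all $i$. Then replacing an initial $R^kF$ by $FR^k$ does not increase the loss. To see this, take a lean packing for the new word. No window ends at the first $F$, since its value would be nonpositive. Hence every window contains $FR^k$ or avoids it, and has the same value in the old word.

For a new path we have $d_i=g=0$, and bits $1$ preserve this. In the proof of Proposition 2 we can therefore use bit $1$ throughout, with equality by Case 3 of Proposition 1. This includes the completion of a run of kind $A$, since $g$ does not change.

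Only the variable $a$ remains. At each node, its admissible values form at most two intervals, and the cost is a maximum of at most $m+1$ affine functions. These data are obtained from the parent with $O(m)$ operations. We maximise over each interval by linear programming in two variables, which takes $O(m)$ operations (Megiddo, 1983). By concavity it then suffices to round in both directions. Lemma 5 gives the total.

(c) Drop the index and put $s=C-d+g$. If $0\le s\le C$, Lemma 1 shows that the system is a single arc with initial inventory $s$, with $g$ added to its loss. We choose the bits by the following rule.

1. If $s\ge u$, take $\varepsilon=1$, which is justified as in (b).
2. If $s<u$, and $s\le C-\rho$ or $s=0$, take $\varepsilon=0$. To justify this, replace an initial $F^kR$ by $RF^k$. The flow in these periods does not decrease, and its sum with the remaining inventory is unchanged. By Lemma 1 a unit of inventory is worth at most a unit of later flow. So we may assume that the word begins with $R$ or equals $F^b$. For $F^b$ use the step $(A,0)$, for which both sides of (9) equal $g+(ub-s)^+$.
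3. Otherwise $C-\rho<s<u$. A first letter $F$ leaves $s=0$ and adds $u-s$ to $g$, while a first letter $R$ leaves $s=C$. End the current run here, delete the first letter, and follow both alternatives. The empty word is one additional candidate.

Ending a run early is harmless, since the proof of Proposition 2 does not use its maximality. Rules 1 and 2 preserve $g$ and the inequalities $0\le s\le C$. Hence $E=\max\{g,\delta(v)-C+d\}$ is constant along quiet steps, and the same rules can be used to complete a run. They also preserve each of the states $s=C$ and $s=0$, so Rule 3 is used at most once.

In a run of kind $A$, the numbers $u$ and $C-\rho$ are constant. Rule 1 lowers $s$ by $u$, and Rule 2 persists once it applies. In a run of kind $B$, Rule 2 keeps $s$ fixed while $u$ and $C$ fall by $\rho$, and Rule 1 persists once it applies. The points at which the rule changes are therefore found with $O(1)$ divisions. We now optimise over $a$ as in (b), with $O(1)$ operations at each of $O(\log u)$ nodes. $\square$

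For uncapacitated repair no iteration is needed, and (7) can be dropped.

**Proposition 3.** *Suppose $\rho_i\ge C_i$ for all $i$. Write $C=\min_iC_i=p_0u+r_0$ and $\sigma=\min_i\sigma_i=qu+r$, where $0\le r_0,r<u$. If $T\le q$ then $f=uT$. Otherwise*
$$f=\max_a\ \min\big\{u(T-a),\ \ \sigma+Ca,\ \ r_0(T-a)+(u-r_0)(q+p_0a)+(r-r_0)^+\big\},$$
*where $a$ ranges over the four values $a_0,\ a_0+1,\ a_1-1,\ a_1$, with*
$$a_0=\Big\lfloor\frac{T-q-1}{p_0+2}\Big\rfloor,\qquad a_1=\Big\lceil\frac{T-q}{p_0+1}\Big\rceil.$$

*Proof.* The case $T\le q$ is clear. Otherwise $0\le a_0<a_1\le T$. A schedule with $a$ repairs has $a+1$ possibly empty stretches of flow periods, with inventories $\sigma,C,\dots,C$. These split into $q+p_0a$ pieces of size $u$, $a$ pieces of size $r_0$ and one piece of size $r$. The best schedule sends the $T-a$ largest pieces.

For $a\ge a_1$ only pieces of size $u$ are sent, and the flow is the first term of the minimum. For $a\le a_0$ all pieces are sent, and the flow is the second term. For $a_0<a<a_1$ it is the third term. Each term is an upper bound for every $a$. The flow is thus increasing, then affine, then decreasing in $a$, so one of the four values is optimal. $\square$

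Fixing $a$ in the proof of Theorem 2 also computes $\varphi(a,b)$, the maximum flow with exactly $a$ repair periods and $b$ flow periods. Our last proposition shows an obstacle to computing $\varphi$ without (7).

**Proposition 4.** *Let $k\ge2$ and $a,n\ge1$, and define $D_0=1$ and $D_j=\lceil kD_{j-1}/(k-1)\rceil$. Put $V=k-1+ka$, and consider two arcs with*
$$u=C_1=V,\qquad\rho_1=k,\qquad\sigma_1=\rho_2=k-1,\qquad\sigma_2=C_2=k-1+a.$$
*Then $\varphi(a,n+1)=V$ if and only if $a<D_n$.*

*Proof.* Since $V=\sigma_2+\rho_2a$, the flow is at most $V$. Equality requires that every repair adds $k-1$ to arc 2 and that this arc ends empty. Let $t_j$ be the number of repairs before the $(j+1)$th flow period, so that $t_0=0$ and $t_n=a$.

The first $j$ flow periods carry at most $k-1+kt_{j-1}$ because of arc 1. They carry at least $(k-1)t_j$ because arc 2 starts full. The resulting inequality is equivalent to $t_j+1\le\lceil k(t_{j-1}+1)/(k-1)\rceil$, so $a<D_n$.

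Conversely, take $t_j=\min\{a,D_j-1\}$, repair at full capacity, and empty arc 1 in every flow period. The same inequality keeps arc 2 within its upper bound. Its inventory after the $(j+1)$th flow period is $a-t_j\ge0$, and the total flow is $V$. $\square$

If every $k$th of $N$ people in a circle is removed, the survivor has number $kN+1-D_j$, where $D_j$ is the first term exceeding $(k-1)N$ (Graham et al., 1994, Section 3.3). By binary search, a polynomial algorithm for $\varphi$ on two arcs with arbitrary initial inventories would solve this Josephus problem in time polynomial in $\log k$ and $\log N$. We know of no such algorithm. The standard bound is $O(k\log N)$ operations (see Manabe et al., 2024).

## 4 CONCLUSIONS

The uncapacitated problem has a closed formula, which answers the question of Charkhgard et al. (2019). With capacitated repair, the optimal value remains computable in time polynomial in the binary input length for a single arc, for a new path of any length, and for a path of fixed length with ordered initial wear. The first two algorithms use no integer programming.

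Two questions remain open. The first is whether the exponential dependence on $m$ in Theorem 2(a) can be removed. The second is the complexity for arbitrary initial inventories. Already for two arcs, the version with a prescribed number of repairs is at least as hard as the Josephus problem.
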